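\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath}
\def\q{\hfill\rule{0.5ex}{1.3ex}}
\newcommand{\thm}[1]{\vspace{2mm}\noindent{\bf #1.} }
\newcommand{\pf}{\vspace{1mm}\noindent{\bf Proof.} }

\title{The best deterministic competitive ratio for online early work scheduling
on an arbitrary number of identical machines with common due date}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider online early work scheduling on $m$ identical parallel machines. Jobs arrive one by one and
are assigned irrevocably, and the aim is to maximize the processing done before a common due date.
Chen, Sterna, Han and B{\l}a\.{z}ewicz (2016) proved that the best deterministic competitive ratio on two
machines is $(1+\sqrt5)/4\approx0.809$. For an arbitrary number of machines, even the ratio $4/5$ was not
known to be attainable. We give a deterministic algorithm that is $(1+\sqrt5)/4$-competitive for every $m$.
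This is therefore the best ratio that deterministic algorithms can guarantee for all numbers of machines.
For $m\neq3$ the guarantee holds even against an optimal preemptive schedule, and we show that this
stronger guarantee is impossible for $m=3$. As a consequence, we obtain a $1.191$-competitive algorithm
for online extensible bin packing with any number of equal bins.
\end{abstract}

\section{Introduction}

In early work scheduling, non-preemptive jobs are distributed over $m$ identical parallel machines, and a
schedule is credited with all the processing that takes place before a common due date $d$. A job that is
still running at time $d$ counts in part. In the online version, the jobs are revealed one at a time, and
each of them must be assigned to a machine before anything is known about the later ones. The scheduler
faces two opposite risks. Overfilling a machine wastes work if the sequence stops, while leaving many
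machines partly filled wastes capacity if long jobs follow.

An online algorithm is {\it $\rho$-competitive} if, on every job sequence, its total early work is at least
$\rho$ times the offline optimal value. No additive constant is allowed. Part of the literature states the
reciprocal $1/\rho$; in that convention our ratio $(1+\sqrt5)/4$ reads $\sqrt5-1\approx1.236$.

The offline problem can be approximated to any desired accuracy. Approximation schemes were given by
Sterna \& Czerniachowska (2017) for two machines, by Chen et al. (2020) for a fixed number of machines,
and by Gy\"{o}rgyi \& Kis (2020) for an arbitrary number. Li (2020) obtained schemes whose running time is
linear in the number of jobs. Among the related results recalled there is an optimal online algorithm for
two machines, and the present paper takes up the same question for any number of machines.

The online problem was introduced by Chen et al. (2016). For $m\geq2$, their algorithm has competitive
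ratio $(m-1)/(\sqrt{2m^2-2m+1}-1)$. For $m=2$ this equals $(1+\sqrt5)/4$, which they proved to be best
possible, but it decreases to $1/\sqrt2$ as $m$ grows. Jiang et al. (2024) showed that list scheduling has
ratio exactly $3/4$. They also obtained the ratio $1/1.2956\approx0.772$ for every $m$, and
$1/1.2483\approx0.801$ for $m=3$. Recently, Palma Foster et al. (2026) proved that Extended Best Fit, which
fills machines up to a fixed threshold, is $(\frac45-\frac1{15m})$-competitive, and that no choice of the
threshold gives more than $4/5$ as $m\to\infty$. With a different algorithm and a new adversary, they
placed the limit of the optimal ratio as $m\to\infty$ between $0.851$ and $9/10$. These results leave open
the best ratio that is valid for {\it all} $m$, which Palma Foster et al. call the uniform ratio.

In this paper, we determine the uniform ratio of deterministic algorithms: it is $(1+\sqrt5)/4$. In other
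words, no number of machines is harder than two. For $m\neq3$, our algorithm attains this ratio even
against the preemptive optimum. We do not determine the optimal ratio for an individual $m\geq3$, nor its
limit.

Our algorithm does not use a fixed threshold. It keeps two accounts, one comparing the early work with the
processing time received and one comparing it with the number of machines used. Until the last empty
machine is needed, it overfills a machine only if three linear inequalities between the two accounts hold
afterwards. The case $m=3$ needs a special opening. Two ingredients come from earlier work. The load
$(\sqrt5-1)d$, up to which a single machine may safely be overfilled, is the two-machine threshold of Chen
et al. (2016). The bound on the optimum used for $m=3$ is an elementary case of the configuration bounds
used by Palma Foster et al. (2026).

The paper is organized as follows. Section 2 fixes the notation and recalls the upper bound. Section 3
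introduces the two accounts and gives a condition under which a partial schedule can be completed safely.
Section 4 treats $m\neq3$. Section 5 treats $m=3$ and derives the main theorem. The last section lists
some remaining questions.

\section{Preliminaries}

An instance consists of machines $M_1,\ldots,M_m$, a due date $d$, and a sequence of jobs with positive
processing times. We identify a job with its processing time. If $L_i$ is the load of $M_i$, that is, the
total processing time assigned to it, then the total early work is
\[
X=\sum_{i=1}^m\min\{L_i,d\}.
\]
We denote the online problem by $P|d_j=d,online|X$. Shortening a job longer than $d$ to length $d$ does not
change the value of any assignment. After scaling, we may therefore assume that
\[
\text{A1: } d=1,\qquad\qquad \text{A2: every job } p \text{ satisfies } p\leq1 .
\]

At any moment, $X$ is the early work of the online schedule, $P$ is the total processing time of the jobs
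assigned so far, and $OPT$ is the optimal value for these jobs. Clearly,
\begin{equation}\label{eq:opt}
OPT\leq\min\{P,m\}.
\end{equation}
The right-hand side is the optimal value when preemption is allowed, by the wrap-around rule of McNaughton
(1959).

We use the constants
\[
\begin{array}{lll}
r=\frac{1+\sqrt5}{4}\approx0.809017,&\quad \delta=1-r\approx0.190983,&\quad g=\frac{\sqrt5-1}{2}\approx0.618034,\\[2mm]
\gamma=\frac{\sqrt5}{2}\approx1.118034,&\quad \kappa=r-2g^2\approx0.045085,&\quad \theta=r/\gamma\approx0.723607.
\end{array}
\]
They satisfy the following identities, which are used without further mention:
\[
2g=\frac1r,\quad g=2r-1=r-\delta,\quad g^2=1-g=2\delta,\quad g^3=2g\delta=2g-1,\quad
\gamma=1+g\delta=g+\frac12 .
\]

The upper bound is known. We include its short proof for completeness.

\thm{Theorem 1} (Chen et al., 2016) For $m=2$, no deterministic online algorithm is $\rho$-competitive
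with $\rho>r$.

\pf Two jobs of length $g$ arrive. If they are assigned to the same machine, the sequence stops, and
$X/OPT=1/(2g)=r$. Otherwise a job of length $1$ follows, and $X/OPT=(1+g)/2=r$. \q

\section{Two accounts and the last round}

Our algorithms work in the following framework. Some machines are {\it active}, and all the others are
empty. The {\it current machine} is an active machine of minimum load, and its load is denoted by $a$.
A new job $p$ is handled as follows.

\begin{itemize}
\item[F1.] If $a+p\leq1$, or if all $m$ machines are active, assign $p$ to the current machine.
\item[F2.] Otherwise a {\it round} takes place, in which one more machine becomes active. The job is
assigned either to the current machine (a {\it merge}) or to the newly activated machine (a {\it split}).
\end{itemize}

The only decisions are thus between merging and splitting. The round in which the $m$-th machine becomes
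active is the {\it last round}. The first job after the last round with $a+p>1$, if there is one, is the
{\it critical job}. Until the critical job is assigned, we have $a\leq1$.

The loads of the active machines other than the current one form the multiset of {\it stored loads}. In a
round we write
\[
s=a+p,\qquad h=\max\{a,p\}.
\]
Before the critical job, the stored loads change in only three ways.
\begin{itemize}
\item A merge adds the stored load $s>1$, and the new current load is $0$.
\item A split adds the stored load $h\leq1$, and the new current load is $\min\{a,p\}$.
\item If F1 applies and $a+p$ exceeds the smallest stored load, then the two machines exchange roles. We
regard this as {\it raising} that stored load to $a+p\leq1$. A raised load keeps its identity as a member
of the multiset.
\end{itemize}
Since $a$ is at most every stored load, in each round we have
\begin{equation}\label{eq:s}
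s\leq2h,\qquad\text{and}\qquad s\leq h+\mu\quad\text{for every stored load }\mu .
\end{equation}

The two accounts are the following sums over the stored loads $L$:
\[
E=\sum_L\bigl(\min\{L,1\}-r\bigr),\qquad S=\sum_L\bigl(\min\{L,1\}-rL\bigr).
\]
We also need two combinations of them,
\[
U=E+gS,\qquad Z=E+2gS=U+gS .
\]
The contribution of one stored load to each quantity is shown in the table.
\[
\begin{array}{l|cccc}
 & E & S & U & Z\\ \hline
\text{load } x\leq1 & x-r & \delta x & \gamma x-r & 2gx-r\\
\text{load } s>1 & \delta & 1-rs & r-s/2 & r+g-s
\end{array}
\]
In particular, raising a stored load increases all four quantities. As long as $a\leq1$, we have
\begin{equation}\label{eq:surplus}
X-rP=S+\delta a .
\end{equation}
When we discuss a round, $E,S,U,Z$ are the values just before it, and
\[
S'=S+1-rs,\qquad U'=U+r-s/2,\qquad Z'=Z+r+g-s
\]
are the values that a merge would produce. The last round is always decided by the following rule.
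\begin{itemize}
\item[F3.] In the last round, merge if $S'\geq0$, and split otherwise.
\end{itemize}

\thm{Theorem 2} Suppose that $X\geq rP$ at all times before the last round. Suppose also that, if the last
round takes place, then just before it $E\geq-2\delta$ and at least one of the following holds:
\[
\text{C1: } U\geq0;\qquad\qquad \text{C2: } Z+g-\mu\geq0 \text{ for some stored load } \mu .
\]
Then $X\geq r\min\{P,m\}$ at all times.

\pf We may assume that the last round takes place. We first show that $X\geq rP$ and $E\geq-\delta$ just
after it.

If the round is a merge, then $X-rP$ becomes $S'\geq0$, and $E$ increases by $\delta$. If it is a split,
then $X-rP$ increases by $\delta p$, and $E$ becomes $E+h-r$. In this case $S'<0$, that is, $s>2g(1+S)$.
Under C1, inequality \eqref{eq:s} gives $h>g+gS$, and so
\[
E+h-r>U+g-r\geq-\delta .
\]
Under C2, it gives $h>2g+2gS-\mu$, and so
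\[
E+h-r>(Z+g-\mu)+g-r\geq-\delta .
\]

Each job $p$ between the last round and the critical job increases $X-rP$ by $\delta p$ and does not
decrease $E$. The critical job makes the current machine contribute $1$ to $X$. The other $m-1$ machines
contribute $E+r(m-1)$, where $E$ is taken just before this job. From then on,
\[
X\geq1-\delta+r(m-1)=rm,
\]
because $X$ never decreases. \q

\section{An online algorithm for $m\neq3$}

For $m=1$ the only schedule has $X=\min\{P,1\}$. In this section, let $m=2$ or $m\geq4$.

\vspace{2mm}\noindent{\bf Algorithm $A_m$}\\
1. Start with one active machine, and follow F1--F3.\\
2. In every round other than the last one, merge if
\begin{equation}\label{eq:merge}
S'\geq0,\qquad U'\geq0,\qquad Z'\geq\kappa,
\end{equation}
and split otherwise.
\vspace{2mm}

Thus a split before the last round satisfies at least one of the conditions $S'<0$, $U'<0$ and
$Z'<\kappa$. Since $r+g-\kappa=2-g$, these are, in the same order,
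\[
\text{(i) } s>2g(1+S),\qquad \text{(ii) } s>2(U+r),\qquad \text{(iii) } s>Z+2-g .
\]

Fix a time before the last round. The {\it run} consists of the stored loads added after the most recent
merge, or of all stored loads if there has been no merge. Let $x_1,\ldots,x_q$ be their present values, in
the order in which they were added. If $q\geq1$, let $\mu=\min_i x_i$.

The stored loads outside the run, if there are any, satisfied \eqref{eq:merge} at the most recent merge,
and since then they can only have been raised. Therefore
\begin{equation}\label{eq:run}
S\geq\delta\sum_{i=1}^qx_i,\qquad U\geq\sum_{i=1}^q(\gamma x_i-r),\qquad Z\geq\sum_{i=1}^q(2gx_i-r),
\end{equation}
and
\begin{equation}\label{eq:runk}
Z\geq\kappa+\sum_{i=1}^q(2gx_i-r)\qquad\text{if a merge has taken place.}
\end{equation}

The next theorem shows that a run can only become long by storing large loads.

\thm{Theorem 3} At all times before the last round of $A_m$, the following statements hold.
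\begin{itemize}
\item[(a)] $x_1>g$, $x_2>0.7$, and $x_i>0.752$ for $i\geq3$, as far as these loads exist.
\item[(b)] $U-\mu/2\geq-0.433$ if $q\geq2$, and $U-\mu/2\geq-0.402$ if $q\geq3$.
\item[(c)] $Z+g-\mu\geq0$ if $q\geq2$.
\end{itemize}

\pf We first derive (c) from (b). Let $q\geq2$. If $\mu\geq0.68$, then $2g\mu-r>0$, and \eqref{eq:run}
gives
\[
Z+g-\mu\geq2(2g\mu-r)+g-\mu=(4g-1)\mu-1>0 .
\]
If $\mu<0.68$, we use $S\geq2\delta\mu$ and obtain
\[
Z+g-\mu=\Bigl(U-\frac\mu2\Bigr)+gS+g-\frac\mu2
\geq g-0.433-\Bigl(\frac12-2g\delta\Bigr)\mu>0.185-0.264\cdot0.68>0 .
\]

We prove (a) and (b) by induction on the number of jobs. At the start and after a merge, the run is empty.
Raising a stored load by $\Delta$ increases $U$ by $\gamma\Delta$ and $\mu$ by at most $\Delta$, so it
preserves both statements. It remains to consider a split. Let $q$ be the length of the run before it.

{\it Case 1: $q=0$.} Here $S,U,Z\geq0$, so each of (i)--(iii) implies $s>2g$. Hence $h>g$.

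{\it Case 2: $q=1$.} Write $x=x_1>g$. By \eqref{eq:run}, conditions (i), (ii) and (iii) imply,
respectively,
\[
s>2g+(2g-1)x,\qquad s>(2g+1)x,\qquad s>2gx+3\delta .
\]
The second inequality implies the first, because $x>g$. Thus
\begin{equation}\label{eq:second}
s>\min\{2g+(2g-1)x,\ 2gx+3\delta\}.
\end{equation}
Let $y=\min\{x,h\}$ and $z=\max\{x,h\}$. We claim that
\begin{equation}\label{eq:yz}
h>0.7\qquad\text{and}\qquad gy+\gamma z>1.1856 .
\end{equation}

If $x\geq0.7$, then \eqref{eq:second} gives $s>1.4$. Hence $h>0.7$, and
$gy+\gamma z\geq0.7(g+\gamma)>1.21$.

If $x<0.7$, then \eqref{eq:second} and $h\geq s-x$ leave two possibilities. The first is
$h>2g-(2-2g)x>0.701$. Then $y=x$, $z=h$, and
\[
gy+\gamma z>gx+\gamma\bigl(2g-(2-2g)x\bigr)=2-g-(2g-1)x>1.21 .
\]
The second is $h>(2g-1)x+3\delta>(2g-1)g+3\delta>0.7188$. Again $y=x$, $z=h$, and
\[
gy+\gamma z>g^2+0.7188\,\gamma>1.1856 .
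\]
This proves \eqref{eq:yz}. After the split we have $\mu=y$, and \eqref{eq:run} gives
\[
U-\frac\mu2\geq\gamma(y+z)-2r-\frac y2=gy+\gamma z-2r>-0.433 .
\]

{\it Case 3: $q\geq2$.} We use \eqref{eq:s} and the induction hypothesis. If (i) holds, then
\[
h>g(1+S)\geq g(1+2\delta g)=2g^2>0.763 .
\]
If (iii) holds, then (c) gives $h>Z+2-g-\mu\geq2-2g>0.763$. If (ii) holds, then
\begin{equation}\label{eq:ii}
h>2\Bigl(U-\frac\mu2+r\Bigr),
\end{equation}
and by (b) the right-hand side is at least $2(r-0.433)>0.752$. So $h>0.752$ in all three cases. The split
increases $U$ by $\gamma h-r>0.031$ and does not increase $\mu$. Hence $U-\mu/2\geq-0.402$ afterwards. \q

\vspace{2mm}
Theorem 3 gives a lower bound on $U$. By \eqref{eq:run}, we have $U\geq0$ if $q=0$, and
$U\geq\gamma g-r>-0.119$ if $q=1$. If $q\geq2$, then $U\geq-0.433+g/2$. Consequently,
\begin{equation}\label{eq:U}
U\geq-0.124\qquad\text{at all times before the last round.}
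\end{equation}

\thm{Theorem 4} At all times before the last round of $A_m$, we have $E\geq-2\delta$.

\pf Initially $E=0$, and $E$ decreases only in a split with $h<r$. Consider such a split, and let
$E^+=E+h-r$ be the new value. In any round, $gS'=gS+g-s/2\geq gS+g-h$. Therefore every split satisfies
\begin{equation}\label{eq:Eplus}
E^+\geq U-\delta-gS' .
\end{equation}

{\it Case 1: $U'\geq0$.} Then $S'<0$ or $Z'<\kappa$. Since $gS'=Z'-U'$, we have $gS'<\kappa$ in both
cases. By \eqref{eq:U} and \eqref{eq:Eplus},
\[
E^+>-0.124-\delta-\kappa>-2\delta .
\]

{\it Case 2: $U'<0$.} Then (ii) holds, and $U<s/2-r\leq h-r<0$. Let $q$ be the length of the run before
the split. Since $U<0$, we have $q\neq0$. If $q\geq3$, then \eqref{eq:ii} and Theorem 3(b) would give
$h>2(r-0.402)>r$. Hence $q\in\{1,2\}$.

Consider the round in which the first load of this run was stored, and mark its quantities with the
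subscript $0$. We have $U_0\geq0$, since the run was empty at that time. We claim that $S'_0<0$.

Otherwise $U'_0<0$ or $U'_0+gS'_0<\kappa$, and in both cases $U'_0<\kappa$. Since $U'_0\geq r-h_0$, this
gives $x_1\geq h_0>r-\kappa>0.763$, and so $\gamma x_1-r>0.04$. If $q=2$, then $\gamma x_2-r>-0.03$ by
Theorem 3(a). Thus \eqref{eq:run} yields $U>0$, a contradiction.

Now \eqref{eq:Eplus}, applied to that round, shows that $E>-\delta$ after the first split of the run. By
Theorem 3(a), the second split of a run decreases $E$ by less than $r-0.7$, and the third by less than
$r-0.752$. The split under consideration is the second or the third. Therefore
\[
E^+>-\delta-(r-0.7)-(r-0.752)>-\delta-0.167>-2\delta ,
\]
which completes the proof. \q

\thm{Theorem 5} If $m=2$ or $m\geq4$, then Algorithm $A_m$ maintains $X\geq r\min\{P,m\}$.

\pf We check the hypotheses of Theorem 2. Before the last round, $S\geq0$ by \eqref{eq:run}, and so
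$X\geq rP$ by \eqref{eq:surplus}. Theorem 4 gives $E\geq-2\delta$.

Consider the run just before the last round. If $q=0$, which is always so when $m=2$, then C1 holds by
\eqref{eq:run}. If $q\geq2$, then C2 holds by Theorem 3(c). Finally, let $q=1$. Then $m\geq4$, so
$m-2\geq2$ rounds have already taken place, and at least one of them was a merge. By \eqref{eq:runk} and
$\mu=x_1>g$,
\[
Z+g-\mu\geq\kappa+(2g-1)\mu+g-r\geq\kappa+2g^2-r=0 .
\]
So C2 holds in this case too. \q

\section{Three machines and the main theorem}

No deterministic algorithm has the guarantee of Theorem 5 when $m=3$. Consider the jobs
$0.62,\ 0.62,\ 0.77,\ 1$. Since $1/1.24<r$ and $1.62/2.01<r$, the first three jobs must go to different
machines. Then the final value is at most $2.39<3r$, although $P>3$.

In this example the non-preemptive optimum is also well below $3$, because two of the four jobs share a
machine. That would no longer be true if one of the loads $0.62$ were made up of very short jobs. We
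therefore use an opening stage which ensures that two machines have loads in $(1/2,\theta)$ only if two
long jobs have arrived.

\vspace{2mm}\noindent{\bf Algorithm $A_3$}\\
1. The {\it opening stage} lasts while $M_3$ is empty and both $M_1$ and $M_2$ have load less than
$\theta$. Call these two machines the lighter and the heavier one, breaking ties arbitrarily, and let
$a\leq b$ be their loads. A job $p$ is handled as follows.
\begin{itemize}
\item[O1.] If $b+p>2g$, assign $p$ to the lighter machine, provided that $X\geq rP$ holds afterwards.
If it would not hold, assign $p$ to $M_3$.
\item[O2.] If $1/2<b+p<\theta$ and $a<1/4$, assign $p$ to the lighter machine.
\item[O3.] In all other cases, assign $p$ to the heavier machine.
\end{itemize}
2. If the opening stage ends because $M_1$ or $M_2$ reaches load at least $\theta$, declare these two
machines active and follow F1--F3. The next round is the last round.\\
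3. If the opening stage ends because a job is assigned to $M_3$, assign every later job to a machine of
minimum load.

\thm{Theorem 6} Suppose that, at some time in the opening stage, both $M_1$ and $M_2$ have load in
$(1/2,\theta)$. Then they hold two jobs $u,v<\theta$ with $u+v>2g$.

\pf First, whenever both machines are nonempty, their total load exceeds $1/2$. Indeed, the job that
makes the second machine nonempty is placed by O1 or O2, and both rules require $b+p>1/2$.

Next we claim that if one machine has load in $(1/2,\theta)$ and the other has load less than $1/4$, then
the former holds a single job. Consider the last job assigned to the former machine. It was not placed by
O3, since the conditions of O2 would then have been satisfied. So the machine was the lighter one at that
time, and both loads were less than $1/4$. By the first observation the lighter machine was empty, which
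proves the claim.

Now let $p$ be the first job after which both loads exceed $1/2$, and let $a\leq b$ be the loads before
it. This job goes to the lighter machine, and $1/2<b<\theta$ and $1/2<a+p<\theta$. Under O2 we would have
$a+p<1/4+(\theta-1/2)<1/2$. Hence O1 was applied, so $b+p>2g$ and
\[
a=(a+p)+b-(b+p)<2\theta-2g<1/4 .
\]
By the claim, the heavier machine holds a single job, of length $b$. Take $u=b$ and $v=p$. \q

\thm{Theorem 7} For $m=3$, Algorithm $A_3$ is $r$-competitive.

\pf Every assignment to $M_1$ or $M_2$ in the opening stage maintains $X\geq rP$. For O1 this is part of
the rule. After O2 or O3, all loads are at most $2g=1/r$.

Suppose that the algorithm enters Step 2, and let $L\geq\theta$ be the unique stored load. The job that
ended the opening stage was placed by O1 or O3. Under O3 we have $L\leq2g$. Under O1, either $L\leq1$, or
$1+b\geq r(L+b)$ and hence $L\leq2g+(2g-1)\theta<1.41$. So $\theta\leq L\leq2r$ in all cases. The table in
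Section 3 now gives $U\geq0$ and $E\geq\theta-r>-2\delta$. These inequalities and $X\geq rP$ are preserved
by F1 until the last round. The result follows from Theorem 2 and \eqref{eq:opt}.

Suppose instead that the algorithm enters Step 3. Let $p$ be the job assigned to $M_3$, and let
$a\leq b<\theta$ be the other two loads at that time. By O1, we have $a+p>1$ and $1+b<r(a+b+p)$, that is,
\begin{equation}\label{eq:forced}
p>2g+(2g-1)b-a .
\end{equation}
Say that a job {\it overflows} if its machine has load greater than $1$ after receiving it. Until a job
overflows, we have $X=P$. Let $p^*$ be the first job that overflows, and let $a^*\leq b^*\leq c^*\leq1$ be
the loads before it. Just after it,
\begin{equation}\label{eq:first}
X=1+b^*+c^*,\qquad P=X+a^*+p^*-1\leq X+a^* .
\end{equation}
We show that $X\geq r\,OPT$ at this moment. This is clear if $X\geq3r$, so assume that
\begin{equation}\label{eq:low}
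b^*+c^*<3r-1 .
\end{equation}
Since $1/r=2g$, we have to prove that $OPT\leq X+(2g-1)X$.

{\it Case 1: $a\leq1/2$.} By \eqref{eq:forced} and $b\geq a$,
\[
c^*\geq p>2g-(2-2g)a\geq3g-1 .
\]
Together with \eqref{eq:low}, this gives $a^*\leq b^*<3r-3g=3\delta$. Moreover, $X\geq a^*+3g$. Hence
\[
(2g-1)X-a^*\geq3g(2g-1)-(2-2g)a^*>3g^4-6g^2\delta=0 .
\]
By \eqref{eq:first}, we conclude that $OPT\leq P\leq X+(2g-1)X$.

{\it Case 2: $a>1/2$.} Let $u,v$ be the jobs given by Theorem 6. Both exceed $2g-\theta>0.51$. Since
$a+b\geq u+v>2g$, we have $b>g$. From \eqref{eq:forced} and $a\leq b<\theta$ we obtain
\[
p>2g-(2-2g)\theta>0.68,\qquad b^*+c^*\geq b+p>2g+(2g-1)b>1.38 .
\]
Thus $X>2.38$ and $(2g-1)X>0.56$. Also, $a^*<0.72$ by \eqref{eq:low}.

If $p^*\leq0.8$, then $OPT\leq P<X+0.52$ by \eqref{eq:first}. If $p^*>0.8$, then any two of the four jobs
$u,v,p,p^*$ have total length greater than $1.19$. Two of them share a machine in an optimal schedule, so
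\[
OPT\leq P-0.19<X+0.53 .
\]
In both cases $OPT\leq X+(2g-1)X$.

It remains to consider the jobs after $p^*$. A job that does not overflow increases $X$ by its length and
$OPT$ by at most its length, so it preserves $X\geq r\,OPT$. After a second job overflows, two machines
have load at least $1$, and the third has load at least $c^*\geq\max\{a,p\}>1/2$. From then on,
$X>2.5>3r\geq r\,OPT$. \q

\vspace{2mm}
We can now state the main result.

\thm{Theorem 8} For every $m\geq1$, the problem $P|d_j=d,online|X$ has a deterministic
$\frac{1+\sqrt5}{4}$-competitive algorithm that uses $O(\log(m+1))$ arithmetic operations and comparisons
per job. No larger ratio is attained by deterministic algorithms for all $m$.

\pf The case $m=1$ is trivial. For $m\geq2$, the ratio follows from \eqref{eq:opt} and Theorems 5 and 7.
We keep the active machines in a heap ordered by load. A job changes at most one stored load, so $E$ and
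$S$ are updated with a constant number of operations. The last statement follows from Theorem 1. \q

\vspace{2mm}
In online extensible bin packing, the items are assigned in the same way to $m$ bins of size $d$, and the
cost $C=\sum_{i=1}^m\max\{L_i,d\}$ is to be minimized. Speranza \& Tuza (1999) gave an algorithm whose cost
is at most $1.228$ times the optimal cost $C^*$ for every $m$. As observed by Palma Foster et al. (2026), a
ratio $\rho$ for early work yields the ratio $2-\rho$ for this problem.

\thm{Corollary 9} For every number of equal bins, online extensible bin packing has a deterministic
algorithm with $C\leq\frac{7-\sqrt5}{4}\,C^*<1.191\,C^*$.

\pf For every assignment, $C+X$ equals $md$ plus the total size of the items. Hence the assignment of
Theorem 8 satisfies $C-C^*=OPT-X\leq\delta\,OPT\leq\delta md\leq\delta C^*$. \q

\section{Conclusion}

We have shown that $(1+\sqrt5)/4$ is the best competitive ratio that deterministic algorithms for
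$P|d_j=d,online|X$ can guarantee for all numbers of machines. The optimal ratio for an individual $m\geq3$
is not determined here. Its limit as $m\to\infty$, which lies between $0.851$ and $9/10$, also remains
open. Palma Foster et al. (2026) obtained the ratio $(1+\sqrt5)/4$ on two machines when $\min\{L,d\}$ is
replaced by a known nondecreasing concave return function of the load. It would be interesting to know
whether that result also extends to every number of machines.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chen, X., Liang, Y., Sterna, M., Wang, W., \& B{\l}a\.{z}ewicz, J. (2020). Fully polynomial time
approximation scheme to maximize early work on parallel machines with common due date.
{\it European Journal of Operational Research}, 284(1), 67--74.
\item Chen, X., Sterna, M., Han, X., \& B{\l}a\.{z}ewicz, J. (2016). Scheduling on parallel identical
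machines with late work criterion: Offline and online cases. {\it Journal of Scheduling}, 19, 729--736.
\item Gy\"{o}rgyi, P., \& Kis, T. (2020). A common approximation framework for early work, late work, and
resource leveling problems. {\it European Journal of Operational Research}, 286(1), 129--137.
\item Jiang, Y., Wu, M., Chen, X., Dong, J., Cheng, T. C. E., B{\l}a\.{z}ewicz, J., \& Ji, M. (2024).
Online early work scheduling on parallel machines. {\it European Journal of Operational Research},
315(3), 855--862.
\item Li, W. (2020). Improved approximation schemes for early work scheduling on identical parallel
machines with common due date. arXiv preprint, July 2020.
\item McNaughton, R. (1959). Scheduling with deadlines and loss functions. {\it Management Science},
6(1), 1--12.
\item Palma Foster, C., Schewior, K., \& Soto, J. A. (2026). Maximizing early work on identical parallel
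machines via the configuration LP. arXiv:2612.29277.
\item Speranza, M. G., \& Tuza, Zs. (1999). On-line approximation algorithms for scheduling tasks on
identical machines with extendable working time. {\it Annals of Operations Research}, 86, 491--506.
\item Sterna, M., \& Czerniachowska, K. (2017). Polynomial time approximation scheme for two parallel
machines scheduling with a common due date to maximize early work.
{\it Journal of Optimization Theory and Applications}, 174, 927--944.
\end{list}

\end{document}
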